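# The Limits of Guess-and-Check for Differentially Private Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Durfee (2023a) estimates a quantile of unbounded data by testing increasing candidates with `AboveThreshold`. We determine how far this can be improved, under pure differential privacy, by any *guess-and-check* mechanism: one whose decision to stop depends only on the dataset size and the counts seen so far.

For every quantile $q\in(0,1)$, no such mechanism with the same tail bounds improves Durfee's privacy guarantees for swap neighbors, add-subtract neighbors or range-boundedness. We also find the optimal rank error for $K$ candidates and failure probability $\gamma$. Under swap neighbors, for $\varepsilon\le1$ and $\gamma\to0$ with $\gamma\ge K^{-O(1)}$, it is

$$\frac{\log K}{2\varepsilon}+\frac{\log(1/\gamma)}{\varepsilon}+(1+o(1))\,\frac{\sqrt{\log K\,\log(1/\gamma)}}{\varepsilon}.$$

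The first two terms are the known packing bound. The third is the cost of splitting the privacy budget between threshold noise and query noise, and every guess-and-check mechanism must pay it. The lower bounds extend to all online algorithms for the problem that `AboveThreshold` solves. Finally, for fixed $\gamma<1/3$ and known $K$, a mechanism that reads all the counts replaces the necessary $\sqrt{\log K}$ term by $O(\log\log K\cdot\log\log\log K)$.

## 1 Introduction

Quantiles summarize where a dataset lies, and private systems rely on them to choose clipping bounds for sums and means. The standard private estimator is the exponential mechanism over a known range (Smith, 2011). When no upper bound is known, a natural alternative is to try larger and larger candidates until enough of the data falls below one.

Durfee (2023a) develops this idea as Unbounded Quantile Estimation (UQE). It makes one call to `AboveThreshold`, which adds noise of scale $1/\varepsilon_1$ to the threshold and $1/\varepsilon_2$ to each count. The result is $(\varepsilon_1+\varepsilon_2)$-differentially private under swap neighbors. That paper leaves open which noise distribution is best and whether other candidate sequences do better. One could also correlate the noise, move the threshold, or stop comparing noisy values altogether. We ask how much all such changes can gain.

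### 1.1 Our contributions

We allow any randomized stopping rule that reads the counts in increasing order. Throughout, privacy is pure and $q\in(0,1)$ is fixed.

**The privacy bounds of UQE are optimal.** Suppose a guess-and-check mechanism satisfies the tail bounds of UQE up to a constant factor. Theorem 1 shows that its privacy parameter is at least $\varepsilon_1+\varepsilon_2$ under swap neighbors and at least $\max\{(1-q)\varepsilon_1,\ q\varepsilon_1+\varepsilon_2\}$ under add-subtract neighbors. Its range-bounded parameter under swap neighbors is at least $\varepsilon_1+2\varepsilon_2$. All three equal Durfee's upper bounds.

**The optimal error exceeds the packing bound.** Theorems 2 and 3 give the formula in the abstract, under the conditions stated there. The lower bound applies even if the mechanism knows $K$ and $\gamma$, and the matching mechanism uses both. At $\gamma=1/K$, the optimal error is $(2.5+o(1))\log K/\varepsilon$, where packing gives the constant $1.5$. For every fixed $\gamma<1/3$, the excess over packing has order $\sqrt{\log K}/\varepsilon$.

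**The excess comes from scanning.** Theorem 4 gives a mechanism outside the class, for swap neighbors and known $K$. For fixed $\gamma$, its excess is $O(\log\log K\cdot\log\log\log K/\varepsilon)$.

Our main tool is a dichotomy. Consider a long run of equal counts that the mechanism sometimes passes, and add points at a random place inside it. If the mechanism continues a little further, we obtain a higher but shorter run. If it tends to stop soon after the added points, privacy forces it to stop with some probability at each of those places when the whole run is raised. These probabilities add up, so it must sometimes get far into a run that is higher and almost as long. The two outcomes correspond to $\varepsilon_2$ and $\varepsilon_1$.

### 1.2 Background literature

`AboveThreshold` comes from the Sparse Vector Technique of Dwork et al. (2009). Lyu et al. (2017) analyze its budget split, and Y. Liu et al. (2024) study exponential noise with a corrected threshold. Durfee (2023b) extends the guess-and-check approach to general statistics. These works optimize within a given form of algorithm. For $K$ candidates and swap neighbors, the standard error bound for the exponential mechanism is $2\log(K/\gamma)/\varepsilon$. That mechanism remains the subroutine in recent work on many quantiles under pure privacy (Imola et al., 2025).

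Lower bounds for these problems under pure privacy use packing (Hardt and Talwar, 2010; Dwork et al., 2010). Liu and Talwar (2019) use it to show that a factor of two is necessary in private selection. The sharpest bound we know that applies to monotonic threshold queries is Theorem 29 of Chaturvedi et al. (2026). For pure privacy and margin $\alpha$ on each side, it reads

$$2\alpha\ \ge\ \frac1\varepsilon\Big(\log\frac K{2\gamma}+\log\frac1{2\gamma}\Big)-2 .$$

For a running count with a fixed threshold and add-subtract neighbors, packing is tight up to $O(1/\varepsilon)$, because `AboveThreshold` then costs only $\max\{\varepsilon_1,\varepsilon_2\}$ (Durfee, 2023a, Lemma B.2). A stronger bound must therefore use a feature of the quantile problem: either points can move, or the target rank depends on the dataset size.

The closest technique to ours is that of Cohen et al. (2024). They obtain a logarithmic lower bound for threshold monitoring under approximate privacy by building an input inside nested intervals chosen from the algorithm's behavior. We also build the input adaptively. Our argument additionally trades interval length against the probability of continuing, which produces the square-root term.

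### 1.3 Organization

Section 2 fixes the model and Section 3 proves the dichotomy. Section 4 applies it to privacy parameters, and Section 5 to the error with $K$ candidates. Section 6 gives the mechanism that reads all the counts. Two longer calculations are in the appendices.

## 2 Preliminaries

Logarithms are natural. Given any increasing unbounded sequence of candidates, replace each data point by the index of the first candidate above it. A dataset is then $x\in\{1,2,\dots\}^n$. Define

$$f_j(x)=|\{i:x_i\le j\}|-qn,\qquad \operatorname{err}(x,j)=\max\{0,\,-f_j(x),\,f_{j-1}(x)\}.$$

Thus $\operatorname{err}(x,j)$ is the distance from $qn$ to the ranks covered by candidate $j$. A mechanism outputs an index, or $\infty$ if it never stops, which counts as infinite error.

**Definition 2.1.** Two datasets are *swap* neighbors if one point is changed, and *add-subtract* neighbors if one point is added or removed. We set $\theta=1$ in the first case and $\theta=q$ in the second.

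**Definition 2.2** (Dwork et al., 2006; Durfee and Rogers, 2019). Write $P_x(j)=\Pr[M(x)=j]$. The mechanism $M$ is *$\varepsilon$-DP* if $P_x(j)\le e^\varepsilon P_{x'}(j)$ for all neighbors $x,x'$ and outcomes $j$. It is *$\varepsilon$-range-bounded* if $P_x(j)P_{x'}(k)\le e^\varepsilon P_{x'}(j)P_x(k)$ for all neighbors and outcomes $j,k$.

Range-boundedness implies DP with the same parameter. Both inequalities hold with $g\varepsilon$ in place of $\varepsilon$ for datasets $g$ steps apart.

**Definition 2.3.** A mechanism is *guess-and-check* if, for every finite $j$, $P_x(j)$ depends on $x$ only through $n$ and $f_1(x),\dots,f_j(x)$.

UQE draws independent exponential variables $\nu$ of mean $1/\varepsilon_1$ and $\nu_1,\nu_2,\dots$ of mean $1/\varepsilon_2$. It outputs the first $j$ with $f_j(x)+\nu_j\ge\nu$, so it is guess-and-check.

**Proposition 1** (Durfee, 2023a, Section 3 and Appendices A and B). *Under swap neighbors, UQE is $(\varepsilon_1+\varepsilon_2)$-DP and $(\varepsilon_1+2\varepsilon_2)$-range-bounded. Under add-subtract neighbors, it is $\max\{(1-q)\varepsilon_1,\,q\varepsilon_1+\varepsilon_2\}$-DP. On arbitrary sensitivity-one queries, the same stopping rule is $(\varepsilon_1+2\varepsilon_2)$-DP.*

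We use one accuracy notion for unbounded data and another for $K$ candidates.

**Definition 2.4.** For $\varepsilon_1,\varepsilon_2>0$, a mechanism *has rates $(\varepsilon_1,\varepsilon_2)$* if there is a constant $C$ such that, for all $j$ and all datasets of every size,

$$\Pr[M(x)>j]\le Ce^{-\varepsilon_1f_j(x)}\qquad\text{and}\qquad\Pr[M(x)\le j]\le Cj\,e^{\varepsilon_2f_j(x)}.$$

UQE satisfies this with $C=1$. Passing $j$ requires $\nu>f_j(x)$, and stopping by $j$ requires $\nu_i\ge-f_j(x)$ for some $i\le j$.

**Definition 2.5.** A mechanism is *$(K,\alpha,\gamma)$-accurate* if $\Pr[\operatorname{err}(x,M(x))>\alpha]\le\gamma$ for every dataset with values in $\{1,\dots,K\}$. We write $L=\log K$ and $B=\log(1/\gamma)$.

## 3 A Dichotomy for Guess-and-Check Mechanisms

This section proves the lemma behind all our lower bounds. Fix an $\varepsilon$-DP guess-and-check mechanism $M$, under either neighboring definition.

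### 3.1 Plateaus

**Definition 3.1.** A *$(y,w,S)$-plateau* is a dataset $x$ together with integers $0\le s<t$ such that

$$f_j(x)=y\ \text{ for } s<j\le t,\qquad t-s\ge w,\qquad\Pr[M(x)>t]\ge S.$$

We call $y$ its *height*, $w$ its *width* and $S$ its *survival*. Data points larger than $t$ are *spare*.

To *lift* a point means to change its value to $1$ under swap neighbors, and to delete it under add-subtract neighbors. In both cases, lifting a point of value $v$ gives a neighboring dataset and raises $f_j$ by $\theta$ for every $1\le j<v$.

### 3.2 Raising a plateau

**Lemma 3.1.** *Let $m,g$ be positive integers, and suppose there is a $(y,w,S)$-plateau with at least $mg$ spare points. Let $0<S'<S$, $0<\zeta<1/3$ and $D>1$, with $D^m\le\zeta w$. Then there is a plateau with one of the following sets of parameters:*

- *(climb)* $\ \big(y+mg,\ \ \zeta^2wD^{-m},\ \ S'\big)$;
- *(lift)* $\ \big(y+\theta g,\ \ \zeta^2w,\ \ (D-1)e^{-\varepsilon g}(1-3\zeta)(S-S')\big)$.

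*The number of spare points drops by $mg$ in the first case and by $g$ in the second.*

*Proof.* Let $x,s,t$ be the given plateau. We rearrange its spare points into a random staircase.

Let $\xi_1,\dots,\xi_{m+1}$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_i=D^{i-1}/(\zeta w)$. For $i\le m$ and every integer $u\ge1$,

$$
\begin{aligned}
\Pr[\xi_i<u\le\xi_i+\xi_{i+1}]&=\sum_{v=1}^{u-1}p_i(1-p_i)^{u-v-1}(1-p_{i+1})^{v-1}\\
&\le(1-p_i)^{u-1}\frac{p_i}{p_{i+1}-p_i}=\frac{\Pr[u\le\xi_i]}{D-1}.
\end{aligned}\tag{1}
$$

Put $s_0=s$ and $s_i=s_{i-1}+\xi_i$. Form a dataset $Y$ by keeping the non-spare points of $x$, placing a batch of $g$ spare points at $s_i+1$ for each $1\le i\le m$, and placing the rest at $s_{m+1}+1$. Then $f_j(Y)=y+ig$ for $s_i<j\le s_{i+1}$. Let $Y'$ be $Y$ with its last batch lifted. Write $\tau=M(Y)$, $\tau'=M(Y')$ and $t'=s+\lceil\zeta^2w\rceil$.

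Suppose no climb plateau exists. Each of the events

$$\xi_1>w,\qquad\xi_1<\zeta^2w,\qquad\xi_{m+1}<\zeta^2wD^{-m}$$

has probability at most $\zeta$. The first bound is Markov's inequality, and the others follow from $\Pr[\xi_i=u]\le p_i$.

Fix $\xi$ outside these events. The counts of $Y$ and $x$ agree up to $s_1\le t$, so $\Pr[\tau>s_1\mid\xi]\ge S$. Since $(s_m,s_{m+1}]$ is not a climb plateau, $\Pr[\tau>s_{m+1}\mid\xi]<S'$. Therefore

$$\Pr[s_1\ge t',\ s_1<\tau\le s_{m+1}]\ge(1-3\zeta)(S-S').\tag{2}$$

We claim that, for every $1\le i\le m$ and $j>t'$,

$$\Pr[s_1\ge t',\ s_i<j\le s_{i+1},\ \tau=j]\le\frac{e^{\varepsilon g}}{D-1}\Pr[s_1\ge t',\ s_{i-1}<j\le s_i,\ \tau'=j].\tag{3}$$

Condition on $\xi_1,\dots,\xi_{i-1}$ and set $u=j-s_{i-1}$. We may assume $u\ge1$, since otherwise both sides vanish.

When $u\le\xi_i$, the size and first $j$ counts of $Y'$ do not depend on the remaining variables. Hence $\Pr[\tau'=j\mid\xi]$ takes a single value $r$ on this event.

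When $\xi_i<u\le\xi_i+\xi_{i+1}$, lifting the $i$th batch of $Y$ gives a dataset with that same size and those same first $j$ counts. Privacy then gives

$$\Pr[\tau=j\mid\xi]\le e^{\varepsilon g}r.\tag{4}$$

Combining (1) and (4) proves the conditional form of (3) without the condition $s_1\ge t'$. For $i\ge2$, the conditioning decides that condition. For $i=1$, it can be dropped on the left and follows from $t'<j\le s_1$ on the right. This proves the claim.

Sum (3) over $i$ and $j$. The events on the right are disjoint, so (2) yields

$$\Pr[s_1\ge t',\ \tau'>t']\ge(D-1)e^{-\varepsilon g}(1-3\zeta)(S-S').$$

For some $\xi$ with $s_1\ge t'$, the conditional probability of $\tau'>t'$ is at least this large. The corresponding $Y'$, with the interval $(s,t']$, is a lift plateau. ∎

We usually take $\zeta=1/4$, $S'=S/2$ and $D\ge2$. The lemma then gives a plateau with parameters

$$\Big(y+mg,\ \frac{w}{16D^m},\ \frac S2\Big)\qquad\text{or}\qquad\Big(y+\theta g,\ \frac w{16},\ \frac{De^{-\varepsilon g}S}{16}\Big).\tag{5}$$

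## 4 Optimal Privacy for Unbounded Quantile Estimation

We now show that no redesign of the stopping rule improves Proposition 1 while keeping the rates of UQE.

### 4.1 Quantiles

**Theorem 1.** *Fix $q\in(0,1)$, and let $M$ be a guess-and-check mechanism with rates $(\varepsilon_1,\varepsilon_2)$.*

1. *If $M$ is $\varepsilon$-DP under swap neighbors, then $\varepsilon\ge\varepsilon_1+\varepsilon_2$.*
2. *If $M$ is $\varepsilon$-DP under add-subtract neighbors, then $\varepsilon\ge\max\{(1-q)\varepsilon_1,\ q\varepsilon_1+\varepsilon_2\}$.*
3. *If $M$ is $\varepsilon$-range-bounded under swap neighbors, then $\varepsilon\ge\varepsilon_1+2\varepsilon_2$.*

*UQE attains all three bounds.*

*Proof.* We first show that $\varepsilon$-DP implies $\varepsilon\ge\theta\varepsilon_1+\varepsilon_2$. Suppose not, and choose $r>0$ with $\varepsilon-\theta\varepsilon_1<r<\varepsilon_2$. Give a plateau the potential

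$$\Phi=y+\frac{\log w}{\varepsilon_2}+\frac{\log S}{\varepsilon_1}.$$

Apply (5) with $m=1$ and $D=e^{rg}$. The two outcomes increase $\Phi$ by

$$g\Big(1-\frac r{\varepsilon_2}\Big)-O(1)\qquad\text{and}\qquad g\Big(\theta-\frac{\varepsilon-r}{\varepsilon_1}\Big)-O(1),$$

where the $O(1)$ terms do not depend on $g$. Both coefficients of $g$ are positive. Fix $g$ so large that $D\ge2$ and both increases are at least $1$.

Take $K$ large, and then $n$ much larger. Let $y_0$ be the largest attainable query value with $C(K+1)e^{\varepsilon_2y_0}\le1/2$. Any dataset with $f_j=y_0$ for $2\le j\le K+1$ is a $(y_0,K,1/2)$-plateau. Its potential is bounded below independently of $K$.

Apply (5) repeatedly while $w\ge4D$. Each step divides the width by $16$ or $16D$. The number of steps is therefore at most $L$ and tends to infinity with $K$. A large $n$ supplies enough spare points.

At the end $w<4D$, and the first rate bound gives $y+(\log S)/\varepsilon_1\le(\log C)/\varepsilon_1$. The final potential is thus bounded above independently of $K$, a contradiction.

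To finish part 2, take a dataset with $\Pr[M(x)>1]\ge1/2$ and add $g$ points of value $1$. This raises $f_1$ by $(1-q)g$, so

$$\tfrac12e^{-\varepsilon g}\le Ce^{-\varepsilon_1(f_1(x)+(1-q)g)}.$$

Letting $g\to\infty$ gives $\varepsilon\ge(1-q)\varepsilon_1$.

For part 3, suppose $\varepsilon<\varepsilon_1+2\varepsilon_2$. Choose $0<\lambda<\varepsilon_2$ with $\varepsilon-\lambda<\varepsilon_1+\varepsilon_2$. For datasets of size $n$, let $\pi(z)$ be the probability of output $1$ when $f_1=z$, and put $\psi(z)=\log\pi(z)-\lambda z$.

Lemma 3.1 uses privacy only in (4). Range-boundedness, applied to the outcomes $j$ and $1$, lets us replace $e^{\varepsilon g}$ there by

$$e^{\varepsilon g}\frac{\pi(f_1)}{\pi(f_1+g)}=e^{(\varepsilon-\lambda)g+\psi(f_1)-\psi(f_1+g)}.$$

A climb leaves $f_1$ unchanged, and a lift raises it by $g$. Choose $r$ and $g$ as before, with $\varepsilon-\lambda$ in place of $\varepsilon$. Every step then increases $\Phi-\psi(f_1)/\varepsilon_1$ by at least $1$.

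It remains to choose the initial $f_1$. Let $z^*$ minimize $\psi$ over the attainable values in $[-qn,0]$. The second rate bound gives $\psi(-qn)\to-\infty$ as $n\to\infty$. The first gives $\pi(z)\ge1/2$ for $z\ge\log(2C)/\varepsilon_1$. By privacy, $\psi$ is then finite, and bounded below on any fixed interval uniformly in large $n$. Hence $z^*\to-\infty$.

For large $n$ we have $z^*\le\min\{y_0,-gL\}$, so we may start with $f_1=z^*$, and $f_1$ stays nonpositive. The final value of $\psi(f_1)$ is at least its initial value. Thus $\Phi$ again increases by at least the number of steps, giving the same contradiction. ∎

Part 3 concerns range-boundedness itself. It does not claim that the concentrated privacy bound Durfee derives from it is optimal.

### 4.2 Extension to AboveThreshold

An *online threshold algorithm* reads query answers $v_1,v_2,\dots$ and decides after each whether to stop. It is $\varepsilon$-DP *for general queries* if it satisfies Definition 2.2 whenever two streams differ by at most $1$ in every coordinate. For *monotonic queries*, this is required only when the differences all have the same sign. Rates are defined as in Definition 2.4, on nondecreasing streams.

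**Corollary 4.1.** *An $\varepsilon$-DP online threshold algorithm with rates $(\varepsilon_1,\varepsilon_2)$ has $\varepsilon\ge\varepsilon_1+\varepsilon_2$ for monotonic queries and $\varepsilon\ge\varepsilon_1+2\varepsilon_2$ for general queries.*

*Proof.* For monotonic queries, use $v_j=f_j(x)$ under swap neighbors. For general queries, use $v_j=2f_j(x)$ with $q=1/2$, which has sensitivity one under add-subtract neighbors. The resulting quantile mechanism has rates $(2\varepsilon_1,2\varepsilon_2)$. Apply Theorem 1. ∎

## 5 Optimal Error with $K$ Candidates

A mechanism tuned to one $K$ and one $\gamma$ need not have any fixed rates, so Theorem 1 does not cover it. This section handles such mechanisms.

### 5.1 Lower bound

**Theorem 2.** *Fix $q\in(0,1)$. Let $0<\varepsilon\le1$, and let $M$ be an $\varepsilon$-DP, $(K,\alpha,\gamma)$-accurate guess-and-check mechanism under either neighboring definition.*

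1. *For every fixed $\gamma\in(0,1/3)$ there is $c>0$ such that $2\varepsilon\alpha\ge L+c\sqrt L$ for all large $K$.*
2. *For all $\eta,a>0$ there is $\gamma_0>0$ such that, whenever $K^{-a}\le\gamma\le\gamma_0$,*
$$2\varepsilon\alpha\ \ge\ L+2\theta B+(2-\eta)\sqrt{\theta LB}.$$

*The constants may depend on $q$ but not on $\varepsilon$. Datasets of size $O(L/\varepsilon)$ suffice.*

We begin with three observations used in both parts.

First, clip the inputs and output of $M$ at $K$. This preserves privacy, accuracy and the guess-and-check property. Any plateau with positive survival now ends before $K$, and passing it incurs error at least its height. Hence

$$\text{every plateau with survival greater than }\gamma\text{ has height at most }\alpha.\tag{6}$$

Second, place points at $1$ and $K$ so that $f_1=\dots=f_{K-1}=y_0\in[-\alpha-1,-\alpha)$. Accuracy makes this a $(y_0,K-1,1-\gamma)$-plateau, which we call the *initial plateau*.

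Third, we will not run out of spare points. We may assume $\alpha=O(L/\varepsilon)$, since otherwise the theorem holds. Each step below needs $O(L/\varepsilon)$ spare points and uses up at most $1/\theta$ times the height it gains. Every plateau we construct has survival greater than $\gamma$, so the total gain is at most $2\alpha+1$. It is enough to take $n$ to be a large constant times $L/\varepsilon$.

The next lemma converts unused width into height.

**Lemma 5.1.** *Let $0<\kappa<1$ and $C_\kappa=\log(32/\kappa)+1+3/\theta$. A $(y,w,S)$-plateau with $(1-\kappa)S>\gamma$ and enough spare points satisfies $\varepsilon y+\log w\le\varepsilon\alpha+C_\kappa$.*

*Proof.* If $\log w\le C_\kappa$, use (6). Otherwise apply Lemma 3.1 with

$$m=1,\quad\zeta=\tfrac14,\quad D=\tfrac w4,\quad S'=(1-\kappa)S,\quad g=\lfloor\varepsilon^{-1}\log(\kappa w/32)\rfloor.$$

After a climb, (6) gives $y+g\le\alpha$, which proves the claim. After a lift we have a $(y+\theta g,w/16,S)$-plateau, because $D-1\ge w/8$. Since $\theta\varepsilon g\ge3>\log16$, the quantity $\varepsilon y+\log w$ has not decreased. Repeat until a climb occurs or $\log w\le C_\kappa$. ∎

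*Proof of Theorem 2, part 1.* Since $1-2\gamma>\gamma$, we can fix a small $\zeta>0$ with

$$(1-\zeta)e^{-\zeta}(1-3\zeta)(1-2\gamma-\zeta)\ge\gamma+\zeta.$$

Apply Lemma 3.1 once to the initial plateau, with

$$S'=\gamma+\zeta,\qquad g=\lceil\sqrt L/\varepsilon\rceil,\qquad D=e^{\varepsilon g-\zeta},\qquad m=\Big\lfloor\frac{\log(\zeta(K-1))}{\log D}\Big\rfloor.$$

For large $K$, we have $m\ge\sqrt L/2$ and $D\ge1/\zeta$. Both outcomes therefore have survival at least $\gamma+\zeta$.

A climb increases $\varepsilon y+\log w$ by $m\zeta-2\log(1/\zeta)$. A lift increases it by at least $\theta\sqrt L-2\log(1/\zeta)$. Its initial value is at least $L-\varepsilon\alpha-2$. Lemma 5.1 with $\kappa=\zeta$ now gives

$$2\varepsilon\alpha\ge L+\min\{\zeta/2,\theta\}\sqrt L-O(1).\qquad∎$$

For part 2, we apply the dichotomy repeatedly and adjust its parameters to the width and survival that remain. Appendix A gives the proof.

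### 5.2 A matching mechanism

Shifting the threshold of UQE by $T$ leaves its privacy unchanged. Its two failure probabilities become at most $Ke^{-\varepsilon_2(\alpha+T)}$ and $e^{-\varepsilon_1(\alpha-T)}$. Setting each to $\gamma/2$ and optimizing over $\varepsilon_1+\varepsilon_2=\varepsilon$ gives

$$2\varepsilon\alpha=\Big(\sqrt{\log(2K/\gamma)}+\sqrt{\log(2/\gamma)}\Big)^2.$$

Under swap neighbors, this matches Theorem 2 through the square-root term when $B\to\infty$ and $B=o(L)$. When $B$ is comparable to $L$, the chance of stopping must fall faster at low counts. The following mechanism arranges this. It adapts Durfee's closed form for Gumbel noise (2023a, Lemma 3.3).

**Algorithm 1: Two-slope guess-and-check**

*Require:* a dataset $x$, a bound $K$, a threshold $T$, and a split $\varepsilon=\varepsilon_1+\varepsilon_2$.

1. Set $\rho=\varepsilon_1/\varepsilon_2$, $c=\varepsilon_2/(2K\varepsilon)$ and $\omega(z)=c\min\{e^{\varepsilon(z-T)},e^{\varepsilon_2(z-T)}\}$.
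2. Draw $U$ uniformly from $(0,1)$, and write $W_j=\sum_{i=1}^{j}\omega(f_i(x))$.
3. Output the first $j<K$ with $(1+W_j)^{-\rho}\le U$. If there is none, output $K$.

**Theorem 3.** *For $0<\varepsilon\le1$, Algorithm 1 is $\varepsilon$-DP under swap neighbors. If $K^{-a}\le\gamma\le1/2$, its parameters can be chosen so that it is $(K,\alpha,\gamma)$-accurate with*

$$2\varepsilon\alpha\le L+2B+(2+1/B)\sqrt{LB}+O_a(1).$$

*Proof.* Write $\omega_j=\omega(f_j(x))$. For $j<K$, the mechanism passes $j$ with probability $(1+W_j)^{-\rho}$, so

$$P_x(j)=\rho\,\omega_j\int_0^1(1+W_{j-1}+v\omega_j)^{-\rho-1}\,dv.$$

Order two neighbors so that $f_i\le f_i'\le f_i+1$ for all $i$. Then $\omega_i\le\omega_i'\le e^\varepsilon\omega_i$. Considering $f_i\ge T$ and $f_i<T$ separately also gives $\omega_i'\le e^{\varepsilon_2}\omega_i+c(e^\varepsilon-1)$.

Since $Kc(e^\varepsilon-1)\le\varepsilon_2\le e^{\varepsilon_2}-1$, the quantity $1+W_{j-1}+v\omega_j$ grows by a factor in $[1,e^{\varepsilon_2}]$. The integral therefore changes by a factor in $[e^{-\varepsilon},1]$, while $\omega_j$ changes by a factor in $[1,e^\varepsilon]$. The probability $(1+W_{K-1})^{-\rho}$ of output $K$ changes by a factor in $[e^{-\varepsilon_1},1]$. This proves privacy.

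For accuracy, choose $\alpha$ and $T$ with

$$\alpha+T=\frac B\varepsilon,\qquad\alpha-T=\frac{\log(1/c)}{\varepsilon_2}+\frac{B+\log2}{\varepsilon_1}.$$

The indices with $f_j<-\alpha$ form a prefix that excludes $K$. The chance of stopping there is at most $\rho K\omega(-\alpha)\le\gamma/2$. The chance of passing the first index with $f_j>\alpha$ is at most $\omega(\alpha)^{-\rho}=\gamma/2$. Taking $\varepsilon/\varepsilon_2=1+\sqrt{B/L}$ and $\varepsilon/\varepsilon_1=1+\sqrt{L/B}$ gives the stated bound. ∎

Together, Theorems 2 and 3 prove the formula in the abstract.

### 5.3 Extension to AboveThreshold

Say an online threshold algorithm has *margin* $\alpha$ if, on every stream of $K$ answers, with probability at least $1-\gamma$ it neither stops at an answer below $-\alpha$ nor passes one above $\alpha$.

**Corollary 5.1.** *For $\varepsilon\le1$ and $K^{-a}\le\gamma\le\gamma_0(\eta,a)$, every $\varepsilon$-DP online threshold algorithm with margin $\alpha$ satisfies*

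$$2\varepsilon\alpha\ge\begin{cases}L+2B+(2-\eta)\sqrt{LB}&\text{for monotonic queries,}\\ 2L+2B+(2-\eta)\sqrt{2LB}&\text{for general queries.}\end{cases}$$

*Proof.* Use the streams from Corollary 4.1, and output $K$ if the algorithm has not stopped earlier. This gives rank error $\alpha$ with $\theta=1$ in the first case, and rank error $\alpha/2$ with $\theta=1/2$ in the second. Apply Theorem 2. ∎

For general queries, tuned `AboveThreshold` achieves $2\varepsilon\alpha=\big(\sqrt{2\log(2K/\gamma)}+\sqrt{\log(2/\gamma)}\big)^2$. It is therefore optimal through the square-root term when $B\to\infty$ and $B=o(L)$.

## 6 Beyond Guess-and-Check

This section shows that the restriction in Theorem 2 is necessary.

**Theorem 4.** *Let $0<\varepsilon\le1$, $K\ge2$, $0<\gamma\le1/2$ and $J=\lceil25\log(2+L/B)\rceil+1$. Under swap neighbors, there is an $\varepsilon$-DP, $(K,\alpha,\gamma)$-accurate mechanism with*

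$$2\varepsilon\alpha\le L+O\big(J\log(J/\gamma)\big).$$

For fixed $\gamma$, the second term is $O(\log\log K\cdot\log\log\log K)$. For $\gamma=K^{-a}$ with a small constant $a$, it is $O(a\log(1/a))L$, while guess-and-check must pay about $2\sqrt a\,L$. In that regime the two classes have different leading constants. We do not determine the optimal second term for unrestricted mechanisms.

We use the standard reduction to finding a point between the smallest and largest of the central data points (Bun et al., 2015). The mechanism repeatedly looks for a cell containing almost all of these points, in the spirit of stability-based selection (Beimel et al., 2013). Such a cell can be found with almost no waste of privacy. If none is found, the points are spread out, and a coarse grid suffices to finish.

Set

$$\beta=\log(4J/\gamma),\qquad N=\Big\lceil\frac{L+(4J+754)\beta}{\varepsilon}\Big\rceil,\qquad k_0=\lfloor qn-N/2\rfloor.$$

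Let $z_1\le\dots\le z_N$ be the data points of ranks $k_0+1,\dots,k_0+N$. Ranks below $1$ have value $1$, and ranks above $n$ have value $K$.

The *depth* of an interval $[s,t]$, possibly a single point, is $\min\{|\{i:z_i\le t\}|,\ |\{i:z_i\ge s\}|\}$. It has sensitivity one. For a family $\mathcal F$ of intervals, $\mathrm{Select}(\mathcal F,u)$ runs the exponential mechanism on depth with privacy parameter $2(\log|\mathcal F|+\beta)/u$. Except with probability $e^{-\beta}$, its output has depth greater than the maximum minus $u$ (McSherry and Talwar, 2007). Write $\Lambda(t)=1/(1+e^{-t})$.

**Algorithm 2: Shrinking windows**

*Require:* the points $z_1,\dots,z_N$. Start with $V=\{1,\dots,K\}$.

1. Clip the points to $V$ and set $\ell=\log|V|$. If $\ell\le250\beta$, output $\mathrm{Select}(\text{points of }V,N/2)$.
2. Set $d=\ell/25$, $R=\lfloor|V|e^{-d}\rfloor$ and $\lambda=(d+4\beta)/N$. Cut $V$ into cells using a grid of spacing $R$ with a uniformly random offset. Let $c_v$ be the number of points in cell $v$.
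3. Pick cell $v$ with probability $(1-e^{-\beta})\Lambda(\lambda c_v-d-2\beta)$, and pick $\bot$ with the remaining probability. If a cell is picked, make it the new $V$ and return to step 1.
4. Set $h=\lceil Re^{-\beta}\rceil$ and $k=\lceil\beta/(2\lambda)\rceil$. Cover $V$ by a family $\mathcal F$ of $\lceil|V|/h\rceil$ intervals $[s,s+h]$ with $s\in V$. Let $I=\mathrm{Select}(\mathcal F,N/4)$, and output $\mathrm{Select}(\text{endpoints of }I,k)$.

Appendix B analyzes this algorithm.

## A The Sharp Square-Root Term

We prove part 2 of Theorem 2. Fix $\eta\in(0,1)$. It suffices to obtain the coefficient $2-4\eta$ for all large $B\le aL$.

Call $(y,\ell,b)$ a *state* if $\ell,b\ge0$ and we have constructed a $(y,e^\ell,4\gamma e^b)$-plateau. Define

$$H=\varepsilon y+\ell+\theta b,\qquad R=\sqrt{\theta\ell b}.$$

**Every state has small $H$.** Lift $\lfloor b/\varepsilon\rfloor$ spare points. By privacy, the survival remains at least $4\gamma$. Lemma 5.1 with $\kappa=1/2$ gives

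$$H\le\varepsilon\alpha+O(1).\tag{7}$$

**The first state.** Lift $\lfloor(B-\log2)/\varepsilon\rfloor$ spare points of the initial plateau. The probability of stopping before $K$ was at most $\gamma$ and is now at most $1/2$. This gives a state with $\ell=\log(K-1)$ and $b=B-\log8$. As $B\to\infty$, it satisfies

$$H\ge-\varepsilon\alpha+L+2\theta B-6,\qquad R=(1-o(1))\sqrt{\theta LB}.\tag{8}$$

**One round.** Put $\mu_0=\eta\sqrt{\theta/a}$ and $\delta=\eta/(8+8/\mu_0)$. Consider a state with

$$\eta^2L\le\ell\le L\qquad\text{and}\qquad\eta^2B\le b\le B.\tag{9}$$

For large $B$, each of $4/\ell$, $4/b$ and $8/R$ is at most $\eta\delta/16$. We construct a new state without decreasing $H+(2-\eta)R$.

Let $\mu=\sqrt{\theta\ell/b}$, which is at least $\mu_0$. Set

$$m=\lceil\mu\rceil,\qquad d=\frac{\delta R}{\theta},\qquad g=\Big\lceil\frac{d+\delta b}{\varepsilon}\Big\rceil,\qquad\delta'=\frac{\delta m}{\mu}.$$

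Then $\delta\le\delta'\le\eta/8$, $md=\delta'\ell$ and $m\delta b=\delta'R$. With $D=e^d$, we have $D\ge2$ and $D^m\le e^\ell/4$, so (5) applies. Using $d+\delta b\le\varepsilon g\le d+\delta b+1$, we obtain one of two states:

- A climb gives $(y+mg,\ (1-\delta')\ell-4,\ b-4)$, and $H$ increases by at least $\delta'R-8$.
- A lift gives $(y+\theta g,\ \ell-4,\ (1-\delta)b-4)$, and $H$ increases by at least $\delta R-8$.

Let $\sigma=\delta'$ in the first case and $\sigma=\delta$ in the second. In both cases, $H$ increases by at least $(1-\eta/16)\sigma R$.

The new value of $R$ is at least $R\sqrt{1-z}$, where $z=(1+\eta/8)\sigma\le\eta/4$. Since $1-\sqrt{1-z}\le\frac z2(1+z)$, the term $(2-\eta)R$ decreases by at most

$$(1-\eta/2)(1+\eta/8)(1+\eta/4)\,\sigma R\le(1-\eta/8)\,\sigma R.$$

Thus $H+(2-\eta)R$ does not decrease.

**Conclusion.** Each round lowers both $\ell$ and $b$ by at least $4$ and leaves them positive. We therefore reach a state where a lower bound in (9) fails, and there $R\le\eta\sqrt{\theta LB}$. Comparing this state with the first, using (7) and (8), gives

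$$2\varepsilon\alpha\ge L+2\theta B+(2-3\eta-o(1))\sqrt{\theta LB}-O(1).$$

For large $B$, the right side is at least $L+2\theta B+(2-4\eta)\sqrt{\theta LB}$. ∎

## B Analysis of the Shrinking-Window Mechanism

We first analyze the choice of a cell. Note that $\beta\ge4$, and that $d\ge10\beta$ whenever step 2 is reached.

**Lemma B.1.** *For any offset, step 3 defines a probability distribution and is $\lambda$-DP under swaps. It picks an empty cell with probability at most $e^{-\beta}/2$. If some cell contains at least $N-\beta/\lambda$ points, it picks $\bot$ with probability at most $2e^{-\beta}$.*

*Proof.* Write $\Lambda_v=\Lambda(\lambda c_v-d-2\beta)$, and let $v^*$ be a fullest cell. There are at most $3e^d$ cells. Every other cell has $c_v\le N/2$, so convexity gives $e^{\lambda c_v}\le1+(2c_v/N)e^{\lambda N/2}$. Since $\lambda N/2\le d$,

$$\sum_{v\ne v^*}\Lambda_v\le e^{-d-2\beta}(3e^d+2e^d)\le\tfrac12e^{-\beta}.$$

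This bounds the chance of an empty cell. It also shows that

$$\Pr[\bot]\ge\tfrac12e^{-\beta}+(1-e^{-\beta})(1-\Lambda_{v^*})\ge(1-e^{-\beta})\min\{\Lambda_v,1-\Lambda_v\}\quad\text{for every }v.$$

Both $\log\Lambda$ and $\log(1-\Lambda)$ are $1$-Lipschitz. Each cell's probability therefore changes by a factor of at most $e^\lambda$ under a swap.

A swap lowers at most one count, and the corresponding $\Lambda_v$ falls by at most $(e^\lambda-1)\min\{\Lambda_v,1-\Lambda_v\}$. By the last display, $\Pr[\bot]$ grows by a factor of at most $e^\lambda$. Exchanging the two datasets gives the other direction.

Finally, $c_v\ge N-\beta/\lambda$ implies $\Lambda_v\ge\Lambda(\beta)\ge1-e^{-\beta}$, which proves the last claim. ∎

*Proof of Theorem 4.* A swap in $x$ changes the multiset $\{z_1,\dots,z_N\}$ by at most one replacement, and this remains true after clipping. Any $j\in[z_1,z_N]$ has $\operatorname{err}(x,j)\le N/2$. It suffices to find such a point privately with probability at least $1-\gamma$.

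Each round that continues has $\ell>250\beta>B$ and multiplies $\ell$ by at most $24/25$. There are therefore at most $J$ rounds.

*Privacy.* Call $N$ times a step's privacy parameter its *cost*. There are three kinds of round:

- A round that continues costs $d+4\beta$ and lowers $\ell$ by at least $d$.
- A round that ends in step 1 costs $4(\ell+\beta)\le\ell+754\beta$.
- A round that ends in step 4 has $|\mathcal F|\le e^{d+2\beta}$, and each call to Select costs at most $8(d+4\beta)$. Its total cost is at most $17(d+4\beta)\le25d=\ell$.

Along every execution, the costs sum to at most $L+(4J+754)\beta\le\varepsilon N$. Multiplying the conditional probability ratios along each transcript proves $\varepsilon$-DP.

*Accuracy.* If a nonempty cell is picked, the range of the newly clipped points lies inside their previous range. It therefore suffices that every picked cell is nonempty and that the final output has positive depth.

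Any interval containing $z_{\lceil N/2\rceil}$ has depth at least $N/2$. Hence step 1 fails with probability at most $e^{-\beta}$.

For a round that reaches step 2, let $Z=[z_k,z_{N+1-k}]$. It contains at least $N-\beta/\lambda$ points, and $k\le\lceil N/4\rceil$. An interval has depth at least $k$ exactly when it meets $Z$.

If $Z$ has length less than $h$, the random grid cuts it with probability at most $(h-1)/R\le e^{-\beta}$. By Lemma B.1, step 4 is then reached with probability at most $3e^{-\beta}$.

Suppose instead that $Z$ has length at least $h$ and step 4 is reached. Except with probability $e^{-\beta}$, the interval $I$ has depth greater than $N/4$ and so meets $Z$. Since $I$ is no longer than $Z$, one of its endpoints lies in $Z$ and has depth at least $k$. The second call to Select then returns a point of positive depth, except with probability $e^{-\beta}$.

Including the chance of an empty cell, each round fails with probability at most $4e^{-\beta}$. The total is at most $4Je^{-\beta}=\gamma$. Taking $\alpha=N/2$ completes the proof. ∎
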